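# Polylogarithmic stability of stochastic gradient descent for homogeneous neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the on-average stability of stochastic gradient descent, with respect to the normalized loss, for smooth homogeneous neural networks trained with the cross-entropy loss. Earlier bounds for this class need an effective learning rate of order $1/t$ to grow only polynomially with the number $T$ of iterations. For runs that come to fit $n$ examples with normalized margin $\gamma$, we obtain a bound of order $(\log T)^\kappa/n$, at a constant learning rate and for any batch size. The exponent is $\kappa=\frac{\beta}{H^2\gamma}-\frac1H$, where $H$ is the degree of homogeneity and $\beta$ is the smoothness of the network on the unit ball. A lower bound shows that this exponent cannot be reduced. We also give conditions, involving no assumption on the trajectory, under which the bound holds for every $T$. For linear classifiers on separable data, the dependence on $T$ disappears.

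**Keywords:** Generalization, Stability, Stochastic gradient descent, Homogeneous networks, Margin

## 1. Introduction

Neural network classifiers are often trained for many epochs after they fit their training set, with learning rates that hardly decay. Algorithmic stability (Bousquet and Elisseeff, 2002) has had difficulty with this practice. In the non-convex analysis of Hardt et al. (2016), a step of stochastic gradient descent (SGD) with learning rate $\lambda_t$ may multiply the distance between two runs by $1+O(\lambda_t)$. The total amplification is exponential in $\sum_t\lambda_t$, which forces $\lambda_t=O(1/t)$.

Lemire Paquin et al. (2023) proposed to measure the stability of homogeneous networks after normalizing each layer, since predictions do not depend on the scale of the weights. Their main result for smooth networks (Theorem 5.4) shows that a growing norm helps. It still requires $\lambda_t\le c/t$, and when its data-dependent factor is of constant order it gives $BT^p/n$, where $B$ is the batch size and $p\in(0,1)$. The later bound of Ma et al. (2026) is also polynomial in $T$.

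This leaves open how quickly stability really deteriorates during long training. We show that the growth of the norm controls the amplification itself. Two runs are pulled apart by the negative curvature of the loss, which is proportional to the probability that the network assigns to wrong labels. When margins are positive, the same probability makes the norm grow. The amplification is therefore at most a power of the norm, and the norm is at most a power of $\log\sum_t\lambda_t$.

The contributions of this paper are the following:

1) A stability bound for smooth homogeneous networks that is polylogarithmic in $\sum_t\lambda_t$, with no factor $B$ and no requirement on the width (Theorem 5.3).
2) A version with no assumption on the trajectory. It holds for all $T$ and gives $O(1/n)$ over any polynomial number of epochs (Theorem 5.6).
3) A lower bound showing that the exponent of the logarithm is optimal for every degree $H\ge2$ (Theorem 5.7).

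## 2. Related work

For general smooth non-convex losses and rates $c/t$, bounds polynomial in $T$ are given by Hardt et al. (2016) and Kuzborskij and Lampert (2018). Zhang et al. (2022) give lower bounds in that setting. The two works closest to ours are Lemire Paquin et al. (2023), whose normalized loss and notion of stability we adopt, and Ma et al. (2026). The latter treat noisy labels and losses such as $\max(0,-yf)$. They allow nominal rates as large as $1/\sqrt t$ when $H=3$, while the effective rate on the sphere stays of order $1/t$, and they obtain $O(T^p/n)$. Our gain concerns the cross-entropy loss and networks that fit their data, so it does not subsume their result on noisy labels.

Constant learning rates have been handled through weak convexity (Richards and Rabbat, 2021; Richards and Kuzborskij, 2021). Taheri and Thrampoulidis (2024) observed that the negative curvature is bounded by a multiple of the loss, an idea that we use in Lemma B.1. They obtain a generalization gap of order $\log^2T/n$ for gradient descent on two-layer networks of width $\Omega(\log^4T)$; see Taheri et al. (2025) for deep networks. In this line of work the weights remain near their initial values, and the width must grow with the horizon. Here the network is fixed and the horizon is arbitrary. Summing the perturbations over the replaced index follows Lei and Ying (2020).

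The use of Euler's identity to follow the norm, its logarithmic growth, and the monotonicity of a smoothed margin under gradient descent come from Lyu and Li (2020). Schechtman and Schreuder (2025) study SGD on the event that the margin stays positive. Our Lemma 5.4 is a stochastic variant of the argument of Lyu and Li. Neither paper considers the effect of changing a training example.

Uniform convergence gives risk bounds for norm-bounded networks that do not depend on $T$ (Golowich et al., 2018), with fast rates under a margin (Srebro et al., 2010). These do not bound stability, and we do not claim to improve on them for the test error.

## 3. Preliminaries

A classifier with weights $w$ gives scores $f(w,x)\in\mathbb R^K$. For an example $z=(x,y)$ and a class $c\neq y$, let $q_c(w,z)=f_y(w,x)-f_c(w,x)$. The cross-entropy loss and its gradient are

$$\ell(w,z)=\log\Big(1+\sum_{c\ne y}e^{-q_c}\Big),\qquad \nabla\ell=-\sum_{c\neq y}p_c\nabla q_c,$$

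where $p_c=p_ye^{-q_c}$ is the softmax probability of class $c$. The probability of a wrong label is

$$g(w,z):=\sum_{c\ne y}p_c=1-e^{-\ell(w,z)}\le\min\{1,\ell(w,z)\}.$$

Let $S=(z_1,\dots,z_n)\sim\mathcal D^n$ and $L_S=\frac1n\sum_i\ell(\cdot,z_i)$. From a fixed $w_0$, and with deterministic rates $\lambda_t>0$, SGD performs $T\geq 1$ updates

$$w_{t+1}=w_t-\frac{\lambda_t}{B}\sum_{i\in B_t}\nabla\ell(w_t,z_i),\tag{1}$$

where $B_t$ is a list of $B$ independent uniform indices. If $i$ occurs $N$ times in $B_t$, we set $g_{t,i}=Ng(w_t,z_i)/B$. We also set $g_t=\sum_{i=1}^ng_{t,i}$ and $\rho_t=\|w_t\|$. All norms are Euclidean or Frobenius.

The weights are divided into layers, $w=(W_1,\dots,W_l)$. Write $\tilde w=(W_1/\|W_1\|,\dots,W_l/\|W_l\|)$, with $0/0=0$. The normalized loss is $\ell^\alpha(w,z)=\ell(\alpha\tilde w,z)$ for $\alpha>0$.

**Definition 3.1.** Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent $z\sim\mathcal D$. Let $w'_t$ be the run on $S^{(i)}$ with the same lists $B_t$. The on-average stability and the angular stability are

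$$\epsilon^\alpha_{av}=\mathbb E\,|\ell^\alpha(w_T,z)-\ell^\alpha(w_T',z)|,\qquad \epsilon_{ang}=\mathbb E\,\|\tilde w_T-\tilde w'_T\|.$$

By symmetry, neither depends on $i$. If $v\mapsto\ell(\alpha v,z)$ is $L_\alpha$-Lipschitz on the ball of radius $\sqrt l$, then

$$\big|\mathbb E[L^\alpha_{\mathcal D}(w_T)-L_S^\alpha(w_T)]\big|\le\epsilon_{av}^\alpha\le L_\alpha\,\epsilon_{ang},\tag{2}$$

where $L^\alpha_{\mathcal D}$ and $L^\alpha_S$ are the true and empirical normalized risks. The first inequality follows by exchanging $z$ and $z_i$. We prove upper bounds on $\epsilon_{ang}$ and a lower bound on $\epsilon^\alpha_{av}$. Appendix A contains the proof for Section 4, and Appendix B those for Section 5.

## 4. Convex case: The mechanism in its simplest form

For a linear classifier, $l=1$ and $q_c(w,z)=\langle w,\phi_c(z)\rangle$. Assume $\|\phi_c(z)\|\le R$, so that $L_\alpha=\alpha R$.

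**Theorem 4.1.** *Suppose that a unit vector $u$ satisfies $\langle u,w_0\rangle\ge0$ and, almost surely, $\langle u,\phi_c(z)\rangle\ge\gamma>0$ for all $c\ne y$. If $\lambda_t\le2/R^2$, then for all $T$ and $B$,*

$$\epsilon_{ang}\le\frac{4R}{\gamma n}.$$

The convex bound of Lemire Paquin et al. (2023, Theorem 4.3) concerns uniform stability and needs no separability, but it requires $\|w_0\|$ to exceed a multiple of $\sum_t\lambda_t$. Here $w_0=0$ is allowed. For the unnormalized loss, the stability bounds of Schliserman and Koren (2022) contain powers of $\log T$.

The proof uses the perceptron argument (Novikoff, 1962; Ji and Telgarsky, 2018). The total influence of all examples is at most $R\sum_t\lambda_tg_t$, and the norm is at least $\gamma\sum_t\lambda_tg_t$. The sum cancels upon normalization. In the next section, the norm must also compensate for negative curvature.

## 5. Non-convex case

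**Definition 5.1.** Let $H\ge2$. A network is *$(H,\beta)$-homogeneous* if each $q_c(\cdot,z)$ is continuously differentiable, satisfies $q_c(aw,z)=a^Hq_c(w,z)$ for $a>0$, vanishes whenever a layer is zero, and has a $\beta$-Lipschitz gradient on the unit ball.

This includes $W_l\sigma(\cdots\sigma(W_1x))$ with $l\ge2$ and $\|x\|\le R$, where $\sigma$ is the identity ($k=1$), the square ($k=2$), or $\max(0,\cdot)^k$ with $k\ge2$. Then $H=1+k+\dots+k^{l-1}$, and $\beta$ depends only on $k$, $l$ and $R$. The plain ReLU is not included.

By homogeneity, $\nabla q_c$ is $\beta r^{H-2}$-Lipschitz on the ball of radius $r$, and

$$\langle\nabla q_c(w),w\rangle=Hq_c(w),\qquad\|\nabla q_c(w)\|\le\frac{\beta\|w\|^{H-1}}{H-1},\qquad|q_c(w)|\le\frac{\beta\|w\|^H}{H(H-1)}.\tag{3}$$

For the second relation, compare the gradients at $w$ and $aw$ and let $a\uparrow1$. In (2) we may take $L_\alpha=\beta\alpha^Hl^{(H-1)/2}$.

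We do not assume layerwise smoothness (Lemire Paquin et al., 2023, Definition 5.3). As stated there, it makes the gradient in one layer independent of the other layers. For $l\ge2$, setting another layer to zero then shows that this gradient vanishes.

Fix $0<\gamma<\beta/H$ and let

$$\theta=\frac{H\gamma}{\beta},\qquad\kappa=\frac{1-\theta}{H\theta}=\frac{\beta}{H^2\gamma}-\frac1H.$$

We attach three observable quantities to each step:

$$a_t=\beta\lambda_tg_t\rho_t^{H-2},\qquad m_t=\frac{1}{Bg_t\rho_t^H}\sum_{i\in B_t}\sum_{c\ne y_i}(p_cq_c)(w_t,z_i),\qquad e_t=a_t\Big(1-\frac{m_t}{\gamma}\Big)_++\frac{a_t^2}{\theta}.$$

The first is an effective step length, since $\|w_{t+1}-w_t\|\le a_t\rho_t$. The second is a weighted average of the normalized margins in the batch. The third, which we call the deficit, is only of second order in $a_t$ when $m_t\ge\gamma$.

**Definition 5.2.** Let $D\ge0$ and $0<b\le l^{-1/2}$. A run from $w_0\neq0$ is *$(\gamma,D,b)$-regular* if

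- (R1) $a_t(H+\beta\rho_t^H)\le1/8$ for all $t<T$;
- (R2) $\sum_{t<T}e_t\le D$;
- (R3) $\|W_{j,T}\|\ge b\rho_T$ for every layer $j$.

Condition (R1) is a local form of the usual requirement that learning rate times smoothness be bounded. It does not ask the rates to decay. The main result is as follows.

**Theorem 5.3.** *Suppose that the network is $(H,\beta)$-homogeneous and that the run is $(\gamma,D,b)$-regular with probability at least $1-\delta$ over $S$ and the batches. Then, for every batch size,*

$$\epsilon_{ang}\le\frac{700\,He^{2D}}{b(1-\theta)^2}\cdot\frac{\Gamma^\kappa}{n}+\frac{4\delta}{b},\qquad\Gamma=1+\frac{4}{\gamma\rho_0^H}\log\Big(1+\frac{4K\beta}{\gamma\rho_0^2}\sum_{t<T}\lambda_t\Big).\tag{4}$$

With the other parameters fixed and $\delta=O(1/n)$, a constant rate gives $O((\log T)^\kappa/n)$. This tends to zero as long as $\log T=o(n^{1/\kappa})$. Rates of order $1/t$ give $O((\log\log T)^\kappa/n)$, in place of $O(BT^p/n)$.

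The theorem does not presuppose separable data. With $\theta=1/2$, (3) and (R1) give $e_t\le4a_t$. Hence bounded norms and rates $O(1/t)$ give $D=O(\log T)$, and (4) is polynomial in $T$, like the earlier bounds. The improvement arises because the deficit stops accumulating once the data are fitted, as we show next.

Suppose $\lambda_t\le\lambda$ for all $t$. Call $w$ *settled* if, with $\chi=\gamma\|w\|^H$,

$$\chi\ge3,\qquad16n^2L_S(w)\le e^{-\chi},\qquad\lambda\beta^3\|w\|^{3H-2}\le\theta e^{\chi}.\tag{5}$$

For any fixed $\lambda$ and $\gamma'>\gamma$, a point with all $q_c(w,z_i)\ge\gamma'\|w\|^H$ is settled once $\|w\|^H$ exceeds a constant multiple of $\log(2n)$.

**Lemma 5.4.** *Let $\tau$ be the first time at which $w_t$ is settled. Given $S$ and the run up to a finite $\tau$, the following holds with probability at least $1-1/n$. For all $t\ge\tau$, the inequality in (R1) holds and $\min_j\|W_{j,t}\|\ge\gamma\rho_t/\beta$. Moreover, $\sum_{t\ge\tau}e_t\le1$.*

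A union bound gives a statement whose hypotheses concern only a burn-in period.

**Corollary 5.5.** *Suppose that, with probability at least $1-\delta$, we have $\tau\le T$, the inequality in (R1) holds for $t<\tau$, and $\sum_{t<\tau}e_t\le D$. Then (4) holds with $D+1$ and $\delta+1/n$ in place of $D$ and $\delta$, and with $b=\min\{\gamma/\beta,l^{-1/2}\}$.*

This burn-in may last any number of epochs, whereas that of Lemire Paquin et al. (2023) must end within the first. When a good classifier lies near the initial point, the burn-in can be controlled as well.

**Theorem 5.6.** *Let the network be $(H,\beta)$-homogeneous, let $0<r\le1/(8H)$, and put $M=\beta r^2\rho_0^H$. Assume that*

1. *every layer of $w_0$ has norm at least $4r\rho_0$;*
2. *some $w_*$ with $\|w_*-w_0\|\le r\rho_0$ satisfies $q_c(w_*,z)\ge16M$ for all $c\ne y$, almost surely;*
3. *$M\ge16\log(Kn/r)$ and $\lambda_t\le1/(64\beta^2\rho_0^{2H-2})$.*

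*Then, for an absolute constant $C$ and all $T$ and $B$,*

$$\epsilon_{ang}\le\frac{CH}{r^2n}\Big(1+\frac{4\log(1+KT)}{M}\Big)^{1/(Hr)^2}.$$

*In particular, for fixed $H$ and $r$, $\epsilon_{ang}=O(1/n)$ whenever $T$ is polynomial in $n$.*

The first two assumptions depend only on the direction of $w_0$. The third asks for an initial norm of order $(\log n)^{1/H}$, independently of $T$.

The second assumption follows from separability by the tangent features. Indeed, suppose that the initial scores vanish and that $\langle\nabla q_c(w_0,z),v\rangle\ge\gamma_0\rho_0^{H-1}$ for a unit vector $v$. Then $w_*=w_0+r\rho_0v$ has $q_c(w_*,z)\ge(\gamma_0r-\beta r^2)\rho_0^H$, which suffices if $r\le\gamma_0/(17\beta)$. The run is confined near $w_0$ only during the burn-in.

Finally, the power of $\log T$ in Theorem 5.3 is necessary. By (3), no normalized margin exceeds $\beta/(H(H-1))$, so the next result covers all attainable margins except this endpoint.

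**Theorem 5.7.** *Let $H\ge2$, $0<\gamma<\beta/(H(H-1))$, $0<\kappa'<\kappa$ and $\alpha>0$. There exist an $(H,\beta)$-homogeneous binary classifier with $l=1$, a distribution, an initial point, a constant learning rate, and constants $D,c_0,T_0>0$ with the following properties.*

1. *For all $n$, $B$ and $T$, every run is $(\gamma,D,1)$-regular.*
2. *If $T\ge T_0$, $B=2\lfloor\frac12(\log T)^{2\kappa'}\rfloor$ and $n\ge B^2$, then*

$$\epsilon^\alpha_{av}\ge c_0\,\frac{(\log T)^{\kappa'}}{n}.$$

The example is a model with three parameters whose run passes near a saddle point of the normalized margin. It establishes optimality over the class of Definition 5.1, for bounds that hold for all batch sizes. A particular architecture, or $B=1$, might admit a smaller exponent.

## 6. Conclusion

Once a smooth homogeneous network fits its data, further training with SGD costs only a power of $\log T$ in stability, even at a constant learning rate. The optimal power is determined by the degree of homogeneity and the ratio of smoothness to margin. This power is large when the margin is small, so our results describe growth rates and are not meant as numerical estimates. We have not treated non-smooth activations, and we obtain no polylogarithmic bound for runs that never fit the data.

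## Appendix A. Proofs for the convex case

**Proof of Theorem 4.1.** The Hessian of $\ell(\cdot,z)$ is the covariance matrix of a random vector of norm at most $R$. The loss is therefore convex and $R^2$-smooth. A gradient step of size at most $2/R^2$ on such a function is non-expansive (Hardt et al., 2016).

Let $v^i_t$ be the run obtained by deleting from (1) all terms with index $i$, keeping the factor $1/B$. Non-expansiveness gives $\|w_T-v_T^i\|\le R\sum_t\lambda_tg_{t,i}$. Also,

$$\|w_T\|\ge\langle u,w_T\rangle\ge\gamma\sum_t\lambda_tg_t>0.$$

Since $\|\tilde w-\tilde v\|\le2\|w-v\|/\|w\|$, we obtain $\sum_i\|\tilde w_T-\tilde v^i_T\|\le2R/\gamma$. By symmetry, each term has expectation at most $2R/(\gamma n)$. The run $v^i$ is the same for $S$ and $S^{(i)}$, so the triangle inequality concludes the proof. ∎

## Appendix B. Proofs for the non-convex case

The first lemma bounds the expansion caused by the examples that two runs share.

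**Lemma B.1.** *Let $I$ be a list of examples, and put $L_I=\frac1B\sum_{z\in I}\ell(\cdot,z)$ and $g_I=\frac1B\sum_{z\in I}g(\cdot,z)$. Let $\|w\|,\|w'\|\le\bar\rho$ and*

$$h=\tfrac12\beta\lambda\bar\rho^{H-2}\big(g_I(w)+g_I(w')\big).$$

*If $h\beta\bar\rho^H\le1$, then*

$$\|w-\lambda\nabla L_I(w)-w'+\lambda\nabla L_I(w')\|\le e^h\|w-w'\|.$$

**Proof.** Write $\Sigma$ for $\frac1B\sum_{z\in I}\sum_{c\ne y}$, and use primes for values at $w'$. Put

$$d=\|w-w'\|,\qquad G=\nabla L_I(w)-\nabla L_I(w'),\qquad J=\Sigma(p_c-p_c')(q_c'-q_c).$$

Since $q_c=\log(p_y/p_c)$, each example satisfies

$$\sum_{c\ne y}(p_c-p'_c)(q'_c-q_c)=\sum_{c=1}^K(p_c-p'_c)\log\frac{p_c}{p'_c}\ge\sum_{c\ne y}\frac{2(p_c-p_c')^2}{p_c+p_c'}.$$

The inequality holds because the logarithmic mean is at most the arithmetic mean. Thus $J\ge0$, and Cauchy–Schwarz gives

$$\big(\Sigma|p_c-p'_c|\big)^2\le\tfrac12\big(g_I(w)+g_I(w')\big)J.\tag{B.1}$$

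By the smoothness of $q_c$ on the ball of radius $\bar\rho$,

$$\lambda\langle G,w-w'\rangle=\lambda\Sigma\, p_c\langle\nabla q_c,w'-w\rangle+\lambda\Sigma\, p'_c\langle\nabla q'_c,w-w'\rangle\ge\lambda J-hd^2.$$

Next, write

$$p_c\nabla q_c-p_c'\nabla q_c'=\tfrac12(p_c-p_c')(\nabla q_c+\nabla q_c')+\tfrac12(p_c+p_c')(\nabla q_c-\nabla q_c').$$

This gives $\lambda\|G\|\le\lambda\beta\bar\rho^{H-1}\Sigma|p_c-p_c'|+hd$. By (B.1), $\lambda^2\|G\|^2\le2\lambda h\beta\bar\rho^HJ+2h^2d^2$. Therefore

$$\|w-w'-\lambda G\|^2\le(1+2h+2h^2)d^2-2\lambda J(1-h\beta\bar\rho^H)\le e^{2h}d^2.\qquad∎$$

The second lemma bounds the effective steps by the growth of the norm.

**Lemma B.2.** *Along a regular run, $\rho_t>0$ and*

$$\log\frac{\rho_{t+1}}{\rho_t}\ge\theta(a_t-e_t),\qquad\sum_{t<T}a_t\le\Lambda:=2D+1+\frac{\log\Gamma}{H\theta}.$$

**Proof.** Euler's identity gives

$$\rho_{t+1}\ge\frac{\langle w_{t+1},w_t\rangle}{\rho_t}=\rho_t\Big(1+\theta a_t\frac{m_t}{\gamma}\Big).\tag{B.2}$$

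By (3) and (R1), $|\theta a_tm_t/\gamma|\le a_t\le1/16$. The first claim follows from $\log(1+u)\ge u-u^2$ for $|u|\le1/2$.

Let $\chi_t=\gamma\rho_t^H$, and let $t_1$ be the last $t<T$ with $\chi_t\le\Gamma\chi_0$. The first claim gives

$$\sum_{t<t_1}a_t\le\sum_{t<t_1}e_t+\frac{\log\Gamma}{H\theta}.$$

We also have $a_{t_1}\le1/16$, and $a_t\le2e_t$ whenever $m_t<\gamma/2$.

It remains to treat the steps $t>t_1$ with $m_t\ge\gamma/2$. Jensen's inequality with weights $p_c/(Bg_t)$, together with $p_ce^{q_c}\le1$, gives $\exp(m_t\rho_t^H)\le K/g_t$. Using $\rho_t\ge\rho_0$ and $\chi e^{-\chi/4}\le2$, we get

$$a_t\le\frac{K\beta\lambda_t}{\gamma\rho_0^2}\chi_te^{-\chi_t/2}\le\frac{2K\beta\lambda_t}{\gamma\rho_0^2}e^{-\Gamma\chi_0/4}.$$

By the definition of $\Gamma$, these terms sum to at most $1/2$. ∎

**Proof of Theorem 5.3.** Fix $i$, and use primes for the run on $S^{(i)}$. Let $\mathcal E$ be the event that both runs are regular. The two runs have the same law, so $\mathbb P(\mathcal E^c)\le2\delta$. We work on $\mathcal E$ and define

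$$\Delta_t=\frac{\|w_t-w_t'\|}{\sqrt{\rho_t\rho_t'}},\qquad\bar a_t=\frac{a_t+a'_t}2,\qquad\bar e_t=\frac{e_t+e'_t}2,\qquad a_{t,i}=\beta\lambda_tg_{t,i}\rho_t^{H-2}.$$

Note that $\sum_ia_{t,i}=a_t$ and $|\log(\rho_t/\rho_t')|\le|\rho_t-\rho_t'|/\sqrt{\rho_t\rho'_t}\le\Delta_t$.

*Step 1: one update.* Suppose $\Delta_t\le1/H$. Apply Lemma B.1 to the examples of the batch whose index is not $i$, with $\bar\rho=\max(\rho_t,\rho'_t)$. By (R1),

$$h\beta\bar\rho^H\le\tfrac18e^{(2H-2)\Delta_t}\le\tfrac18e^2<1.$$

Moreover, $h\le e^{H\Delta_t}\bar a_t\le(1+2H\Delta_t)\bar a_t$. The terms with index $i$ move the two runs by at most $a_{t,i}\rho_t$ and $a'_{t,i}\rho'_t$, and $\bar\rho\le2\sqrt{\rho_t\rho_t'}$. Dividing by $\sqrt{\rho_{t+1}\rho'_{t+1}}$ and using Lemma B.2, we obtain

$$\Delta_{t+1}\le\exp\big((1-\theta)\bar a_t+\theta\bar e_t+2H\Delta_t\bar a_t\big)\,(\Delta_t+2a_{t,i}+2a'_{t,i}).\tag{B.3}$$

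*Step 2: removing the non-linear term.* Define $Y_0=0$ and

$$Y_{t+1}=\exp\big((1-\theta)\bar a_t+\theta\bar e_t\big)\,(Y_t+2a_{t,i}+2a'_{t,i}).$$

Then $Y_{t+1}-Y_t\ge(1-\theta)\bar a_tY_t\geq 0$, so $\sum_{t<T}\bar a_tY_t\le Y_T/(1-\theta)$.

Suppose first that $Y_T\le(1-\theta)/(8H)$. Then $P_t:=\exp(4H\sum_{k<t}\bar a_kY_k)$ lies in $[1,2]$ for $t\le T$. We claim that $\Delta_t\le P_tY_t$. This holds at $t=0$. If it holds at $t$, then $\Delta_t\le2Y_t\le1/H$, and (B.3) gives it at $t+1$. Thus $\Delta_T\le2Y_T$.

If instead $Y_T>(1-\theta)/(8H)$, the next inequality is trivial. In both cases,

$$\min(1,\Delta_T)\le\frac{8H}{1-\theta}Y_T.\tag{B.4}$$

*Step 3: averaging over the index.* Put $\omega=(1-\theta)/2$ and $A_t=\sum_{k=t}^{T-1}a_k$. Let $Z_i=\sum_{t<T}a_{t,i}e^{\omega A_t}$ if the run on $S$ is regular, and $Z_i=0$ otherwise. Define $Z_i'$ in the same way from the run on $S^{(i)}$. Unrolling $Y_T$ and using $A_t,A'_t\le\Lambda$ gives, on $\mathcal E$,

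$$Y_T\le2e^{\theta D}\sum_{t<T}(a_{t,i}+a'_{t,i})e^{\omega(A_t+A_t')}\le2e^{\theta D+\omega\Lambda}(Z_i+Z_i').$$

Along a regular run, $e^{\omega A_t}-e^{\omega A_{t+1}}\ge\frac12\omega a_te^{\omega A_t}$. Hence $\sum_iZ_i\le2e^{\omega\Lambda}/\omega$ always holds. The variables $Z_1,\dots,Z_n$ and $Z'_i$ have the same law, so each has expectation at most $2e^{\omega\Lambda}/(\omega n)$. With (B.4), this yields

$$\mathbb E\big[\mathbf 1_{\mathcal E}\min(1,\Delta_T)\big]\le\frac{128He^{\theta D+(1-\theta)\Lambda}}{(1-\theta)^2n}\le\frac{128He^{2D+1}\Gamma^\kappa}{(1-\theta)^2n}.$$

*Step 4: normalizing the layers.* Non-zero vectors satisfy

$$\|u-v\|^2=(\|u\|-\|v\|)^2+\|u\|\|v\|\,\Big\|\frac u{\|u\|}-\frac v{\|v\|}\Big\|^2.$$

Applying this to each layer and using (R3) gives $\|\tilde w_T-\tilde w_T'\|\le\Delta_T/b$ on $\mathcal E$. We always have $\|\tilde w_T-\tilde w_T'\|\le2\sqrt l\le2/b$. Therefore

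$$\epsilon_{ang}\le\frac2b\Big(\mathbb E\big[\mathbf 1_{\mathcal E}\min(1,\Delta_T)\big]+2\delta\Big).$$

Since $256e<700$, this proves (4). ∎

**Proof of Lemma 5.4.** For weights $w$, write $\rho=\|w\|$, $\chi=\gamma\rho^H$ and $s=\beta\rho^H$, so that $H\chi=\theta s$. Define $V(w)=ne^\chi L_S(w)$. By (5), $V(w_\tau)\le1/(16n)$. In Steps 1 to 3 we consider an iterate $w=w_t$ with $V(w)\le1/16$ and $\rho\ge\rho_\tau$, and we write $a=a_t$.

*Step 1: consequences of $V\le1/16$.* Every training example has $\ell\le e^{-\chi}/16$. Since $e^{-q_c}\le e^\ell-1\le2\ell$, all its margins satisfy $q_c\ge\chi+2$. Hence $m_t\ge\gamma$, and (B.2) gives

$$\rho_{t+1}\ge(1+\theta a)\rho_t.\tag{B.5}$$

By (3), $s\ge H(H-1)\chi\ge3H$. Setting layer $j$ to zero makes $q_c$ vanish, so $\chi\le q_c\le\beta\rho^{H-1}\|W_j\|$. This is the claimed bound on the layers.

The function $\rho^{3H-2}e^{-\gamma\rho^H}$ decreases where $\chi\ge3$, so the last condition in (5) also holds at $w$. As $g_t\le e^{-\chi}/16$, it gives

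$$as^2\le\theta/16.\tag{B.6}$$

This implies (R1), as well as $as\le1/6$ and $(1+a)^H\le2$.

*Step 2: the drift.* Each training example satisfies

$$\sum_{c\ne y}p_cq_c\ge\ell(1-\ell/2)(\chi+2)\ge\ell(\chi+1).$$

Euler's identity then gives $\|\nabla L_S\|\ge HL_S(\chi+1)/\rho$. Since $\|\nabla\chi\|=H\chi/\rho$,

$$\langle\nabla\log V,\nabla L_S\rangle\ge\|\nabla L_S\|\Big(\frac{\|\nabla L_S\|}{L_S}-\frac{H\chi}\rho\Big)\ge\frac{H^2\chi L_S}{\rho^2}\ge\frac{\theta sL_S}{\rho^2}.\tag{B.7}$$

*Step 3: the second-order terms.* Let $v=w_{t+1}-w_t$, so that $\|v\|\le a\rho$. The increment $d_c=q_c(w+v)-q_c(w)$ satisfies $|d_c|\le2as$ and $|d_c-\langle\nabla q_c,v\rangle|\le a^2s$. Using $e^u\le1+u+u^2$ for $|u|\le1$, and $g\le\ell$, we get

$$\ell(w+v)-\ell(w)=\log\Big(1+\sum_{c\ne y}p_c(e^{-d_c}-1)\Big)\le\langle\nabla\ell,v\rangle+5a^2s^2\ell.$$

The increment of $\chi$ is at most $\langle\nabla\chi,v\rangle+H(H-1)\chi a^2$, and the last term is at most $a^2s$. Thus $\log V$ increases by at most $u:=\langle\nabla\log V,v\rangle+6a^2s^2$. Since $\|\nabla\log V\|\le2s/\rho$, we have $|u|\le3as$. It follows that

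$$V(w+v)\le V(w)\big(1+\langle\nabla\log V,v\rangle+15a^2s^2\big).$$

Over the choice of the batch, $\mathbb Ev=-\lambda_t\nabla L_S$ and $\mathbb Ea\le\lambda_tsL_S/\rho^2$. By (B.6), $15s^2\,\mathbb Ea^2\le\theta\lambda_tsL_S/\rho^2$. Together with (B.7), this gives $\mathbb EV(w+v)\le V(w)$.

*Step 4: conclusion.* Stop the process at the first $t\ge\tau$ with $V(w_t)>1/16$. Until then the norm does not decrease, by (B.5), so Steps 1 to 3 apply. The stopped process is a non-negative supermartingale. By the maximal inequality for such processes, it exceeds $1/16$ with probability at most $16V(w_\tau)\le1/n$.

Outside this event, Step 1 holds for all $t\ge\tau$. Using (B.6), then $\theta s_t\ge1$, and then $s_{t+1}\ge(1+\theta a_t)s_t$, we obtain

$$e_t=\frac{a_t^2}\theta\le\frac{a_t}{16s_t^2}\le\frac{\theta a_t}{2s_t}\le\frac1{s_t}-\frac1{s_{t+1}}.$$

The sum is at most $1/s_\tau\le1$. ∎

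**Proof of Theorem 5.6.** Take $\gamma=\beta r^2$, so that $\theta=Hr^2$. Take $\lambda=1/(64\beta^2\rho_0^{2H-2})=r^4\rho_0^2/(64M^2)$, and set $\lambda_t=\lambda$ for $t\ge T$. We show that the run is $(\gamma,7,r^2)$-regular with probability at least $1-2/n$. The first step adapts the comparison argument of Ji and Telgarsky (2020).

*Step 1: the early phase.* Suppose $\|w_t-w_*\|\le2r\rho_0$. The segment from $w_t$ to $w_*$ lies within $3r\rho_0$ of $w_0$. On it, $(\|w\|/\rho_0)^k\in[1/2,2]$ for $0\le k\le H$. Smoothness gives

$$\langle\nabla q_c(w_t),w_*-w_t\rangle\ge12M-q_c(w_t).$$

Write $q^-=\max(-q,0)$. Considering the cases $q_c<0$, $0\le q_c\le8M$ and $q_c>8M$, and using $p_c\le e^{-q_c}$ in the last, we have

$$p_c(12M-q_c)\ge4Mp_c+p_cq_c^--e^{-8M}.$$

Also, $\|w_{t+1}-w_t\|^2\le\lambda_tg_t/16$. With $N_t=\frac1B\sum_{i\in B_t}\sum_{c\ne y_i}p_cq_c^-$, expanding the square gives

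$$\|w_{t+1}-w_*\|^2\le\|w_t-w_*\|^2-4M\lambda_tg_t-2\lambda_tN_t+2K\lambda_te^{-8M}.$$

Let $\Theta=r^2\rho_0^2e^{8M}/(2K)$, and let $t_*\le\infty$ be the first $t$ with $\sum_{k<t}\lambda_k\ge\Theta$. This time is deterministic. Since $\lambda\le\Theta$, we have $\sum_{k<t_*}\lambda_k\le2\Theta$. By induction, for all $t\le t_*$,

$$\|w_t-w_*\|^2+4M\sum_{k<t}\lambda_kg_k+2\sum_{k<t}\lambda_kN_k\le3r^2\rho_0^2.\tag{B.8}$$

*Step 2: regularity up to $t_*$.* In this phase $a_t\le1/(32\beta\rho_0^H)=r^2/(32M)$, which gives (R1). Every layer has norm at least $r\rho_0\ge r^2\rho_t$. From (B.8) and $a_tm_t^-\le\beta\lambda_tN_t/\rho_t^2$, we get

$$\sum_{t<t_*}a_t\le2,\qquad\sum_{t<t_*}\frac{a_tm_t^-}{\gamma}\le3,\qquad\sum_{t<t_*}\frac{a_t^2}\theta\le1.$$

Thus $\sum_{t<t_*}e_t\le6$. This proves regularity if $T\le t_*$.

*Step 3: reaching a settled point.* Suppose $t_*<T$. Let $G_t=\frac1n\sum_ig(w_t,z_i)$, which is the conditional mean of $g_t$. By (B.8), $\mathbb E\sum_{t<t_*}\lambda_tG_t\le r^2\rho_0^2$, so $\mathbb E\min_{t<t_*}G_t\le2Ke^{-8M}$. By Markov's inequality, with probability at least $1-1/n$ some $t<t_*$ has $G_t\le2Kne^{-8M}$.

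At that time every $g(w_t,z_i)$ is at most $1/2$, so $L_S(w_t)\le2G_t$. Furthermore, $\chi=\gamma\rho_t^H\in[M/2,2M]$. The assumption $M\ge16\log(Kn/r)$ gives $\chi\ge3$ and

$$16n^2L_S(w_t)\le64Kn^3e^{-8M}\le e^{-\chi},\qquad\lambda\beta^3\rho_t^{3H-2}\le\frac M{8r^2}\le r^2e^{M/2}\le\theta e^\chi.$$

Hence $\tau<t_*$. Step 2 and Lemma 5.4 now give the claimed regularity.

Finally, apply Theorem 5.3 with $\theta\le1/2$, $\kappa\le1/(Hr)^2$ and $\Gamma\le1+4\log(1+KT)/M$. ∎

**Proof of Theorem 5.7.** The positive constants $c_1,c_2,\dots,C_1,C_2$ below do not depend on $n$, $B$, $T$ or the sample.

*Step 1: the model.* Since $H^2\gamma\kappa=\beta-H\gamma$, we can choose $\nu$ with $H^2\gamma\kappa'<\nu<\beta-H\gamma$. Write $w=(\varrho\cos\omega,\varrho\sin\omega,\zeta)\in\mathbb R^3$. For a positive integer $k$, let

$$F(w)=\varrho^H\varphi(\omega),\qquad\varphi(\omega)=\gamma+\frac{\nu(1-\cos k\omega)}{k^2}.$$

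The function $F$ is continuously differentiable and does not depend on $\zeta$. For $\varrho>0$, its Hessian in the polar frame is

$$\varrho^{H-2}\begin{pmatrix}H(H-1)\varphi&(H-1)\varphi'\\(H-1)\varphi'&H\varphi+\varphi''\end{pmatrix}.$$

On the unit ball, the operator norm is at most $\max\{H(H-1)\gamma,H\gamma+\nu\}+O(1/k)$. Fix $k$ so large that this bound is below $\beta$ and $\varphi\le2\gamma$.

Take $w_0=(1,0,1)$ and a small constant rate $\lambda$, to be fixed in Step 2. Put $h_0=\lambda/(1+e^\gamma)$. Choose an $H$-homogeneous function $\psi$, smooth away from the origin, with $\psi(w_0)=0$ and $\nabla\psi(w_0)=(0,1,0)$. We require its support on the unit sphere to be a compact subset of $\{\varrho<(1+H\gamma h_0)\zeta\}$. For example, multiply the second coordinate by $\|w\|^{H-1}$ and by a bump function of $w/\|w\|$.

Each example carries an independent uniform sign $\xi$, and its margin is

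$$q(w,z)=F(w)+\eta\,\xi\,\psi(w).$$

We choose $\eta>0$ last, so small that the model is $(H,\beta)$-homogeneous and $\eta h_0\le\pi/k$.

*Step 2: the dynamics.* Let $X$ be the sum of the signs in the first batch. Then

$$w_1=(1+H\gamma h_0,\ \eta h_0X/B,\ 1).$$

This point is outside the support of $\psi$. Outside that support, $\zeta$ stays equal to $1$. With $h_t=\lambda\varrho_t^{H-2}/(1+e^{F(w_t)})$, and $\varphi,\varphi'$ evaluated at $\omega_t$, the update is

$$\varrho_{t+1}=\varrho_t\sqrt{(1+h_tH\varphi)^2+(h_t\varphi')^2},\qquad\omega_{t+1}=\omega_t+\arctan\frac{h_t\varphi'}{1+h_tH\varphi}.\tag{B.9}$$

Thus $\varrho_{t+1}\ge(1+H\gamma h_t)\varrho_t$ for all $t\ge0$, and the run never returns to the support of $\psi$. In particular, $\ell^\alpha(w_T,z)=\Psi(X)$ for a function $\Psi$ that does not depend on $z$.

As $h_t,\omega_t\downarrow0$ in (B.9), we have $h_t^{-1}\log(\omega_{t+1}/\omega_t)\to\nu$ and $h_t^{-1}\log(\varrho_{t+1}/\varrho_t)\to H\gamma$. Since $\nu>H^2\gamma\kappa'$, there are $\omega_*\in(0,\pi/k)$ and $h_*\in(0,1/\nu]$, independent of $\lambda$ and $\eta$, such that

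$$\frac{\omega_{t+1}}{\omega_t}\ge\Big(\frac{\varrho_{t+1}}{\varrho_t}\Big)^{H\kappa'}\quad\text{whenever }0<\omega_t\le\omega_*\text{ and }h_t\le h_*.\tag{B.10}$$

Along every run, $\varrho_t\ge1$, $\rho_t^2=\varrho_t^2+1$ and $g_t\le e^{-\gamma\varrho_t^H}$. The function $\varrho^{2H-2}e^{-\gamma\varrho^H}$ is bounded. We can therefore fix $\lambda$ so small that $h_t\le h_*$ and (R1) hold at all times.

*Step 3: regularity.* We have $m_t\ge\gamma(\varrho_t/\rho_t)^H\ge\gamma(1-H/(2\varrho_t^2))$. Also $a_t\le2^{H/2}\beta h_t$, and (R1) gives $a_t\le1/(8\beta\varrho_t^2)$. Consequently,

$$e_t\le\frac{C_1h_t}{\varrho_t^2}\le C_2\Big(\frac1{\varrho_t}-\frac1{\varrho_{t+1}}\Big).$$

So (R2) holds with $D=C_2$. Condition (R3) holds with $b=1$ because there is one layer.

*Step 4: amplification.* For $t<T$, we have $\varrho_{t+1}-\varrho_t\ge H\gamma h_t\ge\gamma\lambda e^{-2\gamma\varrho_T^H}$. Hence $\varrho_Te^{2\gamma\varrho_T^H}\ge\gamma\lambda T$. For large $T$, this gives $\varrho_T^H\ge(\log T)/(3\gamma)$.

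If $X=0$, then $\omega_T=0$. Now let $X=X_*$, the least even integer that is at least $\sqrt B$. Then $c_1/\sqrt B\le\omega_1\le\pi/k$. On $[0,\pi/k]$ we have $0\le\varphi'(\omega)\le\nu(\pi/k-\omega)$. As $h_t\nu\le1$, the angles are non-decreasing and remain in this interval. By (B.10) and $\sqrt B\le(\log T)^{\kappa'}$,

$$\omega_T\ge\min\{\omega_*,\ \omega_1(\varrho_T/\varrho_1)^{H\kappa'}\}\ge c_2.$$

The normalized margin is $\varphi(\omega_T)(\varrho_T/\rho_T)^H$. The function $\varphi$ is strictly increasing on $[0,\pi/k]$, and $\varrho_T/\rho_T\to1$ uniformly over runs. For large $T$, it follows that

$$|\Psi(X_*)-\Psi(0)|\ge c_3.$$

*Step 5: the influence of one example.* Since $n\ge B^2$, the first batch contains $i$ and has no repeated index with probability at least $B/(2n)$. Independently, replacing $z_i$ changes its sign with probability $1/2$.

On these events, the two values of $X$ are $U+1$ and $U-1$, where $U$ is a sum of $B-1$ independent signs. By Stirling's formula, $\mathbb P(U=j)\ge c_4/\sqrt B$ for every odd $j$ with $0<j<X_*$. Therefore

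$$\epsilon^\alpha_{av}\ge\frac B{4n}\cdot\frac{c_4}{\sqrt B}\sum_{\substack{0<j<X_*\\ j\text{ odd}}}|\Psi(j+1)-\Psi(j-1)|\ge\frac{c_3c_4\sqrt B}{4n}\ge c_0\frac{(\log T)^{\kappa'}}n.\qquad∎$$
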